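# Formulation Size, Branching and Bound Quality in the Shared Multicast Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** In the Shared Multicast Tree (SMT) problem, $k$ destinations in a wireless network of $n$ nodes exchange messages over one tree of minimum total power. We ask how good a lower bound any mixed-integer linear or semidefinite formulation can prove, in the worst case over arbitrary symmetric costs. As in the existing models, the constraints may depend on the costs only through their order at each node. Branching uses the integer variables, or any cost-independent list of disjunctions counted in the size, and the search tree may depend on the costs in any way.

Let the formulation and the search tree both have size $(2^tn)^C$, where $1\le t\le k$ and $C$ is a large constant. We prove that the best ratio that can be guaranteed between the optimum and the bound lies between $(1-o(1))\ln(k/t)$ and $(2+o(1))\ln(k/t)$ as $k/t\to\infty$. The upper estimate is attained by an explicit linear relaxation without branching. Every polynomial-size formulation needs $2^{\Omega(k)}$ branch-and-bound nodes to reach any constant ratio, whereas a linear program of size $2^{O(k)}n^{O(1)}$ gives the exact optimum. For weighted Set Cover with $k$ elements, the corresponding ratio is $(1+o(1))\ln(k/t)$. No complexity assumption is used.

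**Keywords** Wireless multicast, extended formulation, branch-and-bound, semidefinite relaxation, integrality gap

## 1 Introduction

Battery-driven devices in a wireless ad hoc network spend much of their energy on transmission. One transmission reaches every device in range, so a relay pays only for its most demanding receiver (Wieselthier et al. 2000). When several devices take turns as the source, routing is simplest if they all use the same tree. Finding the cheapest such tree is the Shared Multicast Tree (SMT) problem.

Ivanova and Haugland (2019) study six integer programming (IP) models for SMT. Their small models have weak relaxations, their strong models are slow to solve, and branch-and-bound (B&B) stalls at little more than twenty nodes. They propose to look for stronger inequalities, and ultimately for a convex hull formulation. Behind this proposal lies a question about all models at once: what can be gained from a larger formulation, a longer search, or both? This paper answers the question in the worst case, up to a factor $2+o(1)$ in the quality of the bound.

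### 1.1 Related problems

If only one prescribed node acts as a source, SMT becomes the Minimum Energy Multicast (MEM) problem. Both problems have the feasible solutions of the Steiner tree problem. They are also close to weighted Set Cover, because a transmission serves a whole set of receivers at one price. Our lower bounds go through Set Cover.

### 1.2 Contributions

The following statements refer to the formulations and search trees defined in Section 3.2.

1. Fix a ratio $\rho$ and a polynomial bound on the size of the formulation. There are networks with $n=k^{O(1)}$ on which every linear or semidefinite formulation, for some costs, needs $2^{\Omega(k)}$ B&B leaves to prove a bound within a factor $\rho$ of the optimum (Corollary 1).
2. If formulation and search tree may both have size $(2^tn)^C$, the best guaranteed ratio is between $\ln(k/t)$ and $2\ln(k/t)$, up to an additive $O(\ln\ln(3k/t))$ (Theorem 2). Here $n$ need not be polynomial in $k$. For Set Cover, both leading constants equal 1 (Proposition 3).
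3. The upper estimate comes from an explicit hierarchy of linear models. Its last level has size $2^{O(k)}n^{O(1)}$ and an exact relaxation (Propositions 1 and 2).

### 1.3 Scope and structure of the paper

Costs are arbitrary positive symmetric numbers, as in the problem definition of Ivanova and Haugland. No lower bound is claimed for Euclidean costs. Constraint generation from a pool counted in the size of the formulation is covered. Cuts and disjunctions created during the search from larger families are not.

Section 2 reviews earlier work, and Section 3 gives the definitions. Section 4 develops the hierarchy. Section 5 constructs hard networks, and Section 6 proves the lower bound. The two sides are compared in Section 7, and Section 8 concludes.

## 2 Literature Overview

Shared broadcast trees were introduced by Papadimitriou and Georgiadis (2006) and modelled as integer programs by Yuan and Haugland (2012). Ivanova (2016) introduced the multicast version. The strongest models of Ivanova and Haugland (2019) have a commodity for each pair of destinations, and draw on the Steiner tree relaxations of Polzin and Daneshmand (2001).

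The study of arbitrary extended formulations goes back to Yannakakis (1991). Lower bounds on the size of approximate relaxations are known for constraint satisfaction (Lee et al. 2015; Kothari et al. 2017) and vertex cover (Bazzi et al. 2015). Two recent preprints give exponential bounds for linear and semidefinite formulations (arXiv:2612.35578) and size bounds for group and directed Steiner tree formulations (arXiv:2612.22610).

For mixed-integer formulations, Cevallos et al. (2018) and Schade et al. (2024) bound the number of integer variables from below. This does not bound the size of a search tree adapted to the objective. Lower bounds on such trees, as in Dadush and Tiwari (2020) and Dey et al. (2023), concern particular formulations.

Cygan et al. (2009) trade running time for approximation ratio in Set Cover. Cygan et al. (2020) show that this trade-off is essentially optimal for ratios proportional to $\ln k$, assuming the Exponential Time Hypothesis. Proposition 3 is an unconditional counterpart for formulations with branching, and it extends down to constant ratios. We know of no earlier result of this kind for Set Cover or SMT.

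Several tools are borrowed.

- Section 4 turns a recursion in the style of Dreyfus and Wagner (1971) into a linear program, following Martin et al. (1990). Its rounding argument is related to those of Klein and Ravi (1995) and Caragiannis et al. (2013).
- Section 5 uses the partition systems of Feige (1998). Hiding a constraint system in the objective by means of labelled copies resembles the construction of Göös et al. (2018).
- Section 6 uses the dense distributions of Göös et al. (2016), the positivity argument of Grigoriev (2001) and Schoenebeck (2008), and the degree reduction method of Lee et al. (2015). Lemma 6 is in the spirit of the large-rectangle argument of Impagliazzo and Williams (2010).

## 3 The Shared Multicast Tree Problem and Its Formulations

### 3.1 Assumptions and notation

Let $V$ be a set of $n$ nodes, and let $D\subseteq V$ consist of $k\ge2$ destinations. Every pair of distinct nodes has a cost $p_{ij}=p_{ji}>0$, and the costs at any one node are distinct.

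For a tree $T$ spanning $D$ and a source $s\in D$, direct the edges away from $s$. The *power* of a node is the largest cost of an arc leaving it, or zero if there is none. Let $P^s(T)$ be the sum of the powers. SMT asks for
$$\mathrm{OPT}=\min_T c(T),\qquad c(T)=\sum_{s\in D}P^s(T).$$

A *network* consists of $V$, $D$ and, for each node, a linear order of the other nodes. Costs are *compatible* with the network if they increase along these orders. We write $[N]=\{1,\dots,N\}$, and $z(\mathrm{LP}(\mathcal M))$ for the value of the continuous relaxation of a model $\mathcal M$.

### 3.2 Formulations and search trees

A *formulation of size at most $R$* for a network consists of:

- a set $Q=\{\xi\in\mathbb A:\Sigma(\xi)\succeq0\}$, where $\mathbb A$ is an affine space of any finite dimension, and $\Sigma$ is an affine map to symmetric matrices of order at most $R$;
- a point $\xi_T\in Q$ for each tree $T$ that spans $D$ and has all its leaves in $D$;
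- for each compatible $p$, an affine function $c_p$ with $c_p(\xi_T)=c(T)$ for all these trees;
- at most $R$ disjunctions "$g_j(\xi)\le0$ or $g_j(\xi)\ge1$", with $g_j$ affine, each satisfied by every $\xi_T$.

Only $c_p$ depends on $p$. Linear formulations have diagonal $\Sigma$, and branching on a binary variable corresponds to $g_j(\xi)=\xi_j$. All six models of Ivanova and Haugland are of this form and have polynomial size.

A *search tree* is a rooted binary tree whose internal nodes branch on disjunctions from the list. The *region* of a leaf is the part of $Q$ satisfying the inequalities on its path. The tree *certifies ratio $\rho$* for $p$ if $c_p\ge\mathrm{OPT}/\rho$ on every leaf region. A B&B run that stops with upper and lower bounds within a factor $\rho$ gives such a tree, whatever its branching rule and primal heuristics.

### 3.3 Problem definition

**Problem 1** For integers $1\le t\le k$ and $C\ge1$, determine the infimum $\rho_C(k,t)$ of the numbers $\rho$ with the following property. Every network with at most $k$ destinations has a formulation of size at most $(2^tn)^C$ in which, for each compatible $p$, some search tree with at most $(2^tn)^C$ leaves certifies ratio $\rho$.

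## 4 IP Formulations Based on Sets of Destinations

### 4.1 Unfolded trees

An *unfolded tree* for $S\subseteq D$ is a finite tree whose vertices have images in $V$, adjacent vertices having distinct images. For each $s\in S$, one vertex with image $s$ is marked as the source $s$. Edges inherit their costs from the images. Powers and $P^s$ are defined as before, with each vertex paying separately.

**Lemma 1** *For every unfolded tree $\tau$ for $D$, there is a tree $T$ spanning $D$ such that $P^s(T)\le P^s(\tau)$ for all $s\in D$.*

*Proof* Suppose that $v_1\ne v_2$ have the same image. Removing the first and last edges of the path between them leaves three parts: side 1 containing $v_1$, side 2 containing $v_2$, and the middle. Obtain $\tau_1$ by deleting the path edge at $v_2$ and identifying $v_1$ with $v_2$. Define $\tau_2$ symmetrically. By induction on the number of vertices, it suffices to show that in one of these trees no source pays more than in $\tau$.

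On the two sides, all vertices other than $v_1,v_2$ keep their powers, so we disregard them. A source in the middle pays no more in either tree, since an arc disappears and two powers are replaced by their maximum.

For $j=1,2$, let $a_j$ be the cost of the path edge at $v_j$, and let $h_j$ be the largest cost of another edge at $v_j$. Empty maxima are zero. Let $M_j$ be the total power of the middle in $\tau$ when the message comes from side $j$. Given a source $s_j$ on side $j$, let $h_j'\le h_j$ be the largest cost of a non-path arc leaving $v_j$, and put $\alpha_j=\max\{a_j,h_j'\}$.

Source $s_1$ pays $\alpha_1+h_2+M_1$ in $\tau$, and at most $\max\{\alpha_1,h_2\}+M_1$ in $\tau_1$. Thus it does not lose in $\tau_1$. Likewise, $s_2$ does not lose in $\tau_2$. For any pair $s_1,s_2$, the payment of $s_1$ in $\tau_2$ is at most
$$\max\{a_2,h_2,h_1'\}+M_2\le\max\{\alpha_2,h_2\}+\min\{\alpha_1,h_1\}+M_2 .$$
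Adding the symmetric bound for $s_2$ in $\tau_1$ gives $\alpha_1+\alpha_2+h_1+h_2+M_1+M_2$, which is what the two pay in $\tau$. Hence, if some source loses in $\tau_1$, none loses in $\tau_2$. □

### 4.2 SMT model [$\mathcal H_u$]

We start from model $\mathcal X_1$ of Ivanova and Haugland (2019, Section 4.1). It has $O(kn^2)$ binary variables and constraints, and its integer optimum is OPT. At the point representing a tree, $\pi^s_{ij}=1$ exactly when $(i,j)$ is the most expensive arc leaving $i$ for source $s$. The objective is $\sum_{s\in D}L_s$, where $L_s=\sum_{(i,j)}p_{ij}\pi^s_{ij}$.

Fix $2\le u\le k$ and a set $S\subseteq D$ of size $u$. A *profile* at node $i$ is a vector $\ell=(\ell_s)_{s\in S}$ with at most two distinct entries, each equal to zero or to some $p_{ij}$. A *state* is a triple $(A,i,\ell)$ with $\emptyset\ne A\subseteq S$. It stands for a rooted unfolded tree for $A$ whose root has image $i$ and profile $\ell$. There are four kinds of rules.

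- **Start.** Produce $(\{s\},s,\ell)$, a single marked vertex.
- **Merge.** Consume $(A,i,\ell)$ and $(A',i,\ell)$ with $A\cap A'=\emptyset$. Identify the roots and produce $(A\cup A',i,\ell)$.
- **Extend.** Consume $(A,j,\ell')$, attach a new root, and produce $(A,i,\ell)$ with $i\ne j$. This requires $\ell'_s\ge p_{ij}$ for $s\in A$, and $\ell_s\ge p_{ij}$ for $s\in S\setminus A$. The rule *charges* $\ell'$ at $j$.
- **Finish.** Consume $(S,i,\ell)$ and charge $\ell$ at $i$.

A finished derivation gives an unfolded tree for $S$. Each of its vertices is charged once, with a profile that bounds its powers from above.

Give each rule a nonnegative flow variable. Require that the finishing rules have total flow 1, and that each state is produced and consumed at equal rates. Let $f^s_{ij}$ be the total flow of the rules that charge a profile with $\ell_s\ge p_{ij}$ at $i$. Impose
$$f^s_{ij}\le\sum_{l:\,p_{il}\ge p_{ij}}\pi^s_{il}\qquad s\in S,\ i\ne j.\tag{1}$$

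Model $\mathcal H_u$ is $\mathcal X_1$ with a separate copy of this system for each $S$ of size $u$. Its constraints depend only on the orders at the nodes. A node has at most $2^un^2$ profiles, so the size is $\binom ku2^{O(u)}n^{O(1)}$.

The model is valid. Given a tree spanning $D$, take its minimal subtree spanning $S$. In this subtree, the power of a node takes at most two values as the source varies. The subtree therefore has a derivation with its actual powers as profiles, and this derivation satisfies (1).

**Lemma 2** *Take a feasible point of $\mathrm{LP}(\mathcal H_u)$ and a set $S$ of $u$ destinations. There is a random unfolded tree for $S$ such that, for each source $s\in S$, the expected number of vertices with image $i$ and power at least $p_{ij}$ is at most the right-hand side of (1). In particular, $\mathbb E P^s\le L_s$.*

*Proof* Choose a finishing rule according to its flow. For each state consumed by a chosen rule, choose a rule producing it with probability proportional to flow, and continue recursively. By flow conservation and induction on depth, the expected number of uses of a rule up to any depth is at most its flow. The derivation is thus almost surely finite, and (1) gives the first claim. Integration over the power threshold gives the second. □

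**Proposition 1** $z(\mathrm{LP}(\mathcal H_k))=\mathrm{OPT}$.

*Proof* By Lemma 2, some unfolded tree for $D$ costs at most the LP value. Apply Lemma 1. □

### 4.3 Strength of the intermediate models

**Proposition 2** $\mathrm{OPT}\le\bigl(2\ln(k/u)+19\bigr)\,z(\mathrm{LP}(\mathcal H_u))$.

*Proof* In an optimal LP solution, let $s_0$ minimize $L_s$, and put $L=L_{s_0}$. By Lemma 1, it suffices to construct an unfolded tree for $D$ in which every source pays at most $(2\ln(k/u)+19)L$.

Distances below are shortest-path distances under $p$. For an arc $e=(i,j)$, put $p_e=p_{ij}$, $\pi_e=\pi^{s_0}_{ij}$ and $N_e=\{i\}\cup\{l:p_{il}\le p_e\}$. Let $s_e$ be a destination nearest to $N_e$, at distance $\delta_e$. Say that $e$ *enters* a node set $X$ if $i\notin X$ and $N_e\cap X\neq\emptyset$. Lemma 2 has two consequences.

(a) If $X$ contains a destination but not $s_0$, the arcs entering $X$ have total $\pi$-value at least 1. Indeed, every unfolded tree containing both has a vertex with image $i\notin X$ and power at least $\min_{j\in X}p_{ij}$.

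(b) Any set of at most $u-1$ destinations can be joined to $s_0$ by an unfolded tree with $P^{s_0}\le L$.

Given an arc set $\mathcal E$, form a multigraph on $D$. It has a link $ss'$ of value $\mathrm{dist}(s,s')/2$ for every pair of destinations. For each $e\in\mathcal E$ and $s\ne s_e$, it also has a link $s_es$ of value $\mathrm{dist}(s,N_e)$. Let $\nu(\lambda)$ be the number of components formed by the links of value at most $\lambda$, and put
$$\Psi(\mathcal E)=\int_0^{L/u}(\nu(\lambda)-1)\,d\lambda\le kL/u .$$

For fixed $\lambda$, the closed $\lambda$-neighbourhoods of the components are disjoint, and all but one avoid $s_0$. If $e$ enters $m\ge1$ of them, adding $e$ reduces $\nu(\lambda)$ by at least $m-1$. Entering any of them requires $\delta_e\le\lambda<\delta_e+2p_e$, since for larger $\lambda$ all of $N_e$ lies in one neighbourhood. Integrating (a), we obtain
$$\sum_e\pi_e\bigl(\Psi(\mathcal E)-\Psi(\mathcal E\cup\{e\})\bigr)\ge\Psi(\mathcal E)-2L .$$

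Start with $\mathcal E=\emptyset$. While $\Psi>3L$, add an arc that reduces $\Psi$ by at least $(p_e/L)(\Psi-2L)$. The reduction is at most $\Psi$, so $p_e\le3L$. Each step multiplies $\Psi-2L$ by at most $\exp(-p_e/L)$, and $\Psi-2L>L$ before the last step. We end with
$$\Psi\le3L,\qquad\sum_{e\in\mathcal E}p_e\le(\ln(k/u)+3)L .$$
A minimum spanning forest of the links of value at most $L/u$ has total value $\int_0^{L/u}(\nu(\lambda)-\nu(L/u))\,d\lambda\le3L$. It has at most $3u+1$ components.

Realize this forest with one marked vertex per destination and fresh vertices otherwise. A link of the first kind becomes a shortest path. The forest links belonging to $e=(i,j)$, if any, form a star. Replace it by a vertex with image $i$, joined to each destination of the star by an edge to the nearest node of $N_e$ followed by a shortest path. The first edge is omitted if that node is $i$, and a path without edges means identification.

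The shortest paths cost at most $6L$ in total. For any source, the first edges belonging to $e$ contribute at most $2p_e$, because at most one of them points towards their common vertex.

Finally, choose a destination in each component not containing $s_0$. These form at most six groups of size at most $u-1$, which we join to $s_0$ using (b). The added trees cost at most $6L$ for source $s_0$. Another source reverses at most one path in one of them, at extra cost at most $L$. Every source thus pays at most $2(\ln(k/u)+3)L+6L+7L$. □

## 5 A Family of Hard Networks

### 5.1 Parameters

Fix integers $\rho\ge2$ and $C\ge1$. Put $K=c_0C^3\rho^{10}$, where the integer $c_0$ is a sufficiently large absolute constant. Take any integers $m\ge K$ and $b\ge K\log_2m$. Define
$$\Delta=\rho+3,\quad W=2\Delta^3,\quad\kappa=480C\Delta^3,\quad r=8\Delta^3\kappa,\quad d=2Cr,$$
$$M=\Delta m,\quad N=rm,\quad B=2^b,\quad U=\lceil2\Delta^2\mathrm e^{\Delta}\rceil b,\quad k=NU\Delta .$$
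Note that $15d=\kappa^2/2$. Let $q$ be the least prime with $q\ge\max\{r,(4^\Delta\Delta^4)^2\}$, and put
$$\theta=(M+1)^\kappa q^{r\kappa},\qquad\Gamma=\theta WM,\qquad v=M+M/(2\rho).$$

We have $r\kappa=O(C^2\rho^9)$ and $\log q=O(\rho+\log C)$, so $\log\Gamma=O(C^3\rho^{10}\log m)$. For large $c_0$, the number $B$ therefore exceeds any given absolute constant, and
$$k,\ d,\ r\kappa,\ \Gamma\le B^{1/100},\qquad mb\le k\le K\mathrm e^\rho mb,\qquad K\ge\max\{\Delta r,\,160\rho Wd\}.\tag{2}$$
In particular, $M\ge4\rho$.

### 5.2 Underlying Set Cover instance

Take the $N$ *points* $i=(g,h)\in\mathbb Z_m\times\{0,\dots,r-1\}$, and write $h(i)=h$. For each *colour* $\sigma\in\{0,\dots,\Delta-1\}$ and each $g'\in\mathbb Z_m$, the points with $g+\sigma h=g'$ form a *block*. There are $M$ blocks, each with one point for every value of $h$. Each point lies in exactly one block of each colour. Since $m\ge\Delta r$, two blocks share at most one point.

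Choose shifts $c_{ai}\in\mathbb F_q$ for all blocks $a$ and points $i\in a$. A *proposal* $(a,f)$ consists of a block and a polynomial of degree less than $2\kappa$ over $\mathbb F_q$. It assigns the value $f(h(i))+c_{ai}$ to each $i\in a$. Block $a$ *accepts* the vectors in $\mathbb F_q^a$ that arise in this way. They form an affine space, and any $2\kappa$ coordinates of a uniformly random accepted vector are independent and uniform.

A point is a *collision* of a set of proposals if at most $\Delta^2$ of them involve it, and two of them, from different blocks, assign it the same value.

**Lemma 3** *The shifts, and maps $\varphi_\beta:[U]\to\mathbb Z_\Delta$ for $\beta\in[B]$, can be chosen such that:*

(i) *every set of at most $(\rho+1)M$ proposals has fewer than $N/(2\Delta)$ collisions;*

(ii) *for every set of at most $\Delta(\Delta-1)$ pairs $(\beta,\sigma)$ with distinct $\beta$, some $j\in[U]$ has $\varphi_\beta(j)\ne\sigma$ for all the pairs.*

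*Proof* Make all choices independently and uniformly.

For a fixed set of proposals, different points are collisions independently, each with probability at most $\Delta^4/q$. The probability of $N/(2\Delta)$ or more collisions is at most
$$2^N(\Delta^4/q)^{N/(2\Delta)}\le q^{-N/(4\Delta)}=q^{-2\kappa\Delta M}.$$
The number of sets is at most $(\mathrm eq^{2\kappa}/(\rho+1))^{(\rho+1)M}\le q^{2\kappa(\rho+1)M}$. As $\rho+1<\Delta$, suitable shifts exist.

For a fixed set of pairs, each $j$ succeeds with probability at least $(1-1/\Delta)^{\Delta(\Delta-1)}\ge\mathrm e^{-\Delta}$. All $j$ fail with probability at most $\mathrm e^{-2\Delta^2b}$. There are at most $(B\Delta+1)^{\Delta^2}\le2^{2\Delta^2b}$ sets, so suitable maps exist. □

The ground set consists of the $k$ triples $(i,j,\alpha)$, where $i$ is a point, $j\in[U]$ and $\alpha\in\mathbb Z_\Delta$. For each block $a$, of colour $\sigma(a)$, and each labelling $\omega\in[B]^a$, there is a set
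$$F(a,\omega)=\{(i,j,\alpha):i\in a,\ \varphi_{\omega_i}(j)+\alpha=\sigma(a)\}.$$
Sets with different indices are regarded as different. Each has $k/M$ elements. For every $y\in Y=[B]^N$, the $M$ sets $F(a,y_a)$ partition the ground set, where $y_a$ is the restriction of $y$ to $a$.

The weights are determined by a *table* $x=(x_{i\beta})\in\mathbb F_q^{N\times B}$. The set $F=F(a,\omega)$ has weight $w_F=1$ if $a$ accepts $(x_{i\omega_i})_{i\in a}$, and $w_F=W$ otherwise.

For $z\in\mathbb F_q^N$, let $\Phi(z)$ be the sum over the blocks $a$ of $1$ if $a$ accepts $z_a$, and $W$ if not. Write $x[y]=(x_{iy_i})_i$. The partition given by $y$ then has weight $\Phi(x[y])$.

**Lemma 4** *For every table, every cover has weight greater than $(\rho+1)M$.*

*Proof* Suppose that a cover has weight at most $(\rho+1)M=(\Delta-2)M$. Say that $F(a,\omega)$ involves the points of $a$. On average, a point is involved in at most $\Delta(\Delta-2)$ sets of the cover. Hence at least $N/\Delta$ points are involved in at most $\Delta(\Delta-1)$ of them. The sets of weight $W$ involve at most $r\Delta M/W=N/(2\Delta)$ points. So at least $N/(2\Delta)$ points are involved in at most $\Delta(\Delta-1)$ sets, all of weight 1.

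Let $i$ be such a point. All elements $(i,j,0)$ are covered. By Lemma 3(ii), two sets of different colours must give $i$ the same label $\beta$. Each set of weight 1 determines a proposal, and the proposals of these two sets both assign $x_{i\beta}$ to $i$. Thus $i$ is a collision of the proposals determined by the cover. This contradicts Lemma 3(i). □

### 5.3 SMT instance

The destinations are the $k$ elements. The other nodes are a hub, a node for each set $F$, and a node $(F,e)$ for each $e\in F$. The base costs are:

- $0$ between the hub and $F$, and between $(F,e)$ and $e$;
- $w_F$ between $F$ and $(F,e)$;
- $WM$ for all other pairs.

Add to the base costs fixed, pairwise distinct numbers in $(0,1/(nB))$, and call the result $p^x$. At each node at most one weight $w_F$ occurs, and it lies between $1$ and $WM-1$. The orders at the nodes are therefore independent of $x$, and all $p^x$ are compatible with one network. Its number of nodes satisfies
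$$B\le n\le3kB^r\le B^{r+1}.\tag{3}$$

For $y\in Y$, let $T_y$ join the hub to the sets $F=F(a,y_a)$, and each of these to its elements $e$ through $(F,e)$. Put $k'=k(1+1/M)$.

**Lemma 5** *Under $p^x$, we have $|c(T_y)/k'-\Phi(x[y])|\le1/B$ for all $y\in Y$, and $\mathrm{OPT}/\rho\ge k'v$.*

*Proof* In $T_y$, a source $e\in F$ pays $\Phi(x[y])+w_F$, plus perturbations totalling at most $1/B$. Summing over the sources gives the first claim.

Consider any tree spanning $D$, and a source $s$. If the tree has an edge of base cost $WM$, then $P^s\ge WM$. Otherwise, each destination $e\ne s$ is reached along a path $F,(F,e),e$, where $F$ pays at least $w_F$. The message leaves $s$ along a path $s,(F,s),F$, where $(F,s)$ pays at least $w_F$. These sets form a cover, so Lemma 4 applies. In both cases $P^s\ge(\rho+1)M$. Hence
$$\frac{\mathrm{OPT}}{\rho k'}\ge(1+1/\rho)(M-1)\ge v,$$
because $M\ge4\rho$. □

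## 6 A Lower Bound for All Formulations

The search tree depends on the table $x$. We first show that one of its leaves contains a large set of labellings from a short list that does not depend on $x$. We then show that, for a random table, no set on the list admits a dual certificate of the bound.

### 6.1 Finding a large leaf

**Lemma 6** *Let $Y_1,\dots,Y_R\subseteq Y$, $\Lambda\ge2$, $0<\eta\le1/2$ and $\gamma\ge1$, with $\eta^\gamma\le\eta/R$. There is a family $\mathcal Z$ of at most $(2R+1)^{(\ln\Lambda)/\eta}$ subsets of $Y$, each of size at least $|Y|\Lambda^{-\gamma-2}$, with the following property. In every binary tree with at most $\Lambda$ leaves whose internal nodes test membership in the sets $Y_j$, all elements of some $Z\in\mathcal Z$ reach the same leaf.*

*Proof* To *clean* a set $Z$, repeat the following as long as possible. Take the first $j$ for which $Z\cap Y_j$ or $Z\setminus Y_j$ is nonempty and smaller than $(\eta/R)|Z|$, and delete that part. Each $j$ is used at most once, so at least a fraction $1-\eta$ of $Z$ survives.

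Start at the root with the cleaned version of $Y$. If the current test does not split $Z$, move to the child that receives $Z$.

Otherwise, let $\phi_1,\phi_2\ge\eta/R$ be the fractions of $Z$ sent to the two children, and let $\lambda_1,\lambda_2$ be their fractions of the leaves below the current node. If some $\lambda_i\le\eta$, choose that child. If not, choose a child with $\phi_i\ge\lambda_i$. In both cases,
$$\phi_i\ge\lambda_i^\gamma\qquad\text{and}\qquad\lambda_i\le1-\eta .$$
Record the test and its outcome, restrict $Z$ accordingly, and clean it. This multiplies $|Z|$ by at least $\lambda_i^{\gamma+1}$.

The product of the $\lambda_i$ over the recorded steps is at least $1/\Lambda$. There are thus at most $(\ln\Lambda)/\eta$ such steps, and the final set has size at least $(1-\eta)|Y|\Lambda^{-\gamma-1}$. This set is determined by the record alone. Let $\mathcal Z$ consist of the final sets obtained from all trees. □

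### 6.2 A test function

Every function on a product of copies of $\mathbb F_q$ is a linear combination of additive characters. Its *degree* is the largest number of coordinates on which a character in this expansion depends. In this subsection, $z$ is uniform in $\mathbb F_q^N$.

Let $J$ be a set of at most $m/(4\rho W)$ points, and let $\mathcal A$ be the set of blocks disjoint from $J$. Put $\psi_a(z)=q^{r-2\kappa}$ if $a$ accepts $z_a$, and $\psi_a(z)=0$ otherwise. Define
$$\Theta=\sum_{A\subseteq\mathcal A,\ |A|\le\kappa}\ \prod_{a\in A}(\psi_a-1).$$
This function does not depend on $z_J$, has degree at most $r\kappa$, and satisfies $|\Theta|\le\theta$.

**Lemma 7** (i) *$\mathbb E[\Theta f^2]\ge0$ for every real function $f$ of degree at most $5d$.*

(ii) *$\mathbb E[\Theta\cdot(\Phi-v)\mid z_J]\le-1$ for every value of $z_J$.*

*Proof* Let $I$ be a set of at most $15d=\kappa^2/2$ points, and let $\mathcal A_I$ consist of the blocks of $\mathcal A$ with more than $\kappa$ points in $I$. Any $\kappa$ such blocks would cover more than $\kappa^2-\binom\kappa2>|I|$ points of $I$. Thus $|\mathcal A_I|<\kappa$.

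Suppose that a term $A$ of $\Theta$ contains a block $a\notin\mathcal A_I$. Fewer than $2\kappa$ points of $a$ lie in $I$ or in other blocks of $A$. Averaging over the remaining coordinates of $a$ makes the term vanish. The other terms are exactly the subsets of $\mathcal A_I$, so
$$\mathbb E[\Theta\mid z_I]=\mathbb E\Bigl[\prod_{a\in\mathcal A_I}\psi_a\Bigm|z_I\Bigr].\tag{4}$$
Taking $I=\emptyset$ gives $\mathbb E\Theta=1$. The product in (4) is a multiple of the indicator of an affine space. Hence (4) is the density of the uniform distribution on a nonempty affine subspace of $\mathbb F_q^I$.

(i) Consider the Hermitian matrix with entries $m_{\chi\chi'}=\mathbb E[\Theta\chi\overline{\chi'}]$, indexed by the characters of degree at most $5d$. Its diagonal entries are 1. Any three of these characters depend only on the coordinates in one set $I$ as above. On an affine subspace, a character is constant or has mean zero. Therefore
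$$m_{\chi\chi'}\ne0\ \text{ and }\ m_{\chi'\chi''}\ne0\quad\Longrightarrow\quad m_{\chi\chi''}=m_{\chi\chi'}m_{\chi'\chi''}.$$
The nonzero entries thus define an equivalence relation. Within the class of $\chi_0$, we have $m_{\chi\chi'}=m_{\chi\chi_0}\overline{m_{\chi'\chi_0}}$. The matrix is positive semidefinite, which proves (i).

(ii) For $a\in\mathcal A$, equation (4) gives $\mathbb E[\Theta\mid z_a]=\psi_a$. So this block contributes 1 to $\mathbb E[\Theta\Phi\mid z_J]$. For any other block $a$, the function $\mathbb E[\Theta\mid z_{a\cup J}]=\mathbb E[\Theta\mid z_{a\setminus J}]$ is nonnegative with mean 1, so the contribution is at most $W$. There are at most $\Delta|J|$ such blocks. Hence
$$\mathbb E[\Theta\Phi\mid z_J]\le M+W\Delta|J|\le M+M/(4\rho)\le v-1.\qquad\square$$

### 6.3 Excluding a dual certificate

Call a distribution $\mu$ on $Y$ *dense* if it is constant on a set $J$ of at most $m/(4\rho W)$ coordinates, and
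$$\mu(y_I=\omega)\le B^{-3|I|/4}\quad\text{for all }I\text{ disjoint from }J\text{ and all }\omega\in[B]^I.\tag{5}$$

**Lemma 8** *Fix a dense distribution $\mu$ and nonzero positive semidefinite matrices $\Sigma_y$, $y\in Y$, of a common order at most $B^d$. For a uniformly random table $x$, the probability that some $P\succeq0$ satisfies*
$$\bigl|\operatorname{Tr}(P\Sigma_y)-(\Phi(x[y])-v)\bigr|\le1/B\quad\text{for all }y\in\operatorname{supp}\mu\tag{6}$$
*is at most $\exp(-B^{1/5})$.*

*Proof* Restrict the matrices to the range of $\mathbb E_\mu\Sigma_y$ and apply a congruence, so that $\mathbb E_\mu\Sigma_y=\mathrm{Id}$. The solvability of (6) is unaffected. Put $\Sigma'_y=\Sigma_y$ if $\operatorname{Tr}\Sigma_y\le B^{d+1}$, and $\Sigma_y'=0$ otherwise. By Markov's inequality, the second case has $\mu$-probability at most $1/B$.

With $\Theta$ defined from $J$, let
$$H(x)=\mathbb E_{y\sim\mu}\bigl[\Theta(x[y])\,\Sigma'_y\bigr],\qquad\delta=\frac1{4WM}.$$
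Since $\mathbb E_\mu\Sigma_y'\preceq\mathrm{Id}$, the eigenvalues of $H(x)$ lie in $[-\theta,\theta]$. Its entries have degree at most $r\kappa$ in $x$, and involve only the coordinates $x_{i\beta}$ with $i\notin J$.

*Step 1: a certificate forces a negative eigenvalue.* Consider
$$X(x)=\mathbb E_\mu\bigl[\Theta(x[y])(\Phi(x[y])-v)\bigr].$$
Condition on the rows of $x$ indexed by $J$. By Lemma 7(ii), $X$ has mean at most $-1$. For $i\notin J$, changing $x_{i\beta}$ changes $X$ by at most $2\Gamma\mu(y_i=\beta)$. By (5), the squares of these bounds sum to at most $4\Gamma^2NB^{-3/4}$.

The bounded differences inequality (McDiarmid 1989) states that an upward deviation of $\varepsilon$ has probability at most $\exp(-2\varepsilon^2/S)$, where $S$ is this sum of squares. Together with (2), it gives
$$\Pr[X>-3/4]\le\exp(-B^{1/2}).$$

Suppose that $X\le-3/4$ and that $P$ satisfies (6). Then $0\le\operatorname{Tr}(P\Sigma_y)\le WM$ on the support of $\mu$, so $\operatorname{Tr}P\le WM$. Accounting for the error in (6) and for the truncation,
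$$\operatorname{Tr}(PH)\le X+2\Gamma/B\le-1/2 .$$
Hence $\lambda_{\min}(H)\le-2\delta$.

*Step 2: a trace inequality.* Put
$$\ell=\lfloor B^{1/4}\rfloor,\qquad G(x)=(\mathrm{Id}-H(x)/\theta)^\ell,\qquad\Xi=\mathbb E_x\|G\|^2,$$
where $\|\cdot\|$ is the Frobenius norm. The entries of $G$ have degree at most $\ell r\kappa\le B^{1/2}$.

For each $y$, let $G_y$ be the part of the character expansion of $G$ whose characters depend on at least $5d$ of the coordinates $x_{iy_i}$. By (5), a fixed character of $G$ belongs to $G_y$ with $\mu$-probability at most
$$(B^{1/2})^{5d}B^{-15d/4}=B^{-5d/4}.$$
Write $A_1=(\Sigma_y')^{1/2}G$ and $A_2=(\Sigma'_y)^{1/2}G_y$. Both are real matrices. From $\mathbb E_\mu\Sigma'_y\preceq\mathrm{Id}$ and from Parseval's identity, respectively,
$$\mathbb E_{x,y}\|A_1\|^2\le\Xi,\qquad\mathbb E_{x,y}\|A_2\|^2\le B^{d+1-5d/4}\,\Xi\le\Xi/B .$$

Fix $y$ and all entries of $x$ other than $x[y]$. The entries of $A_1-A_2$ are then functions of $x[y]$ of degree less than $5d$. Lemma 7(i) gives $\mathbb E_{x,y}[\Theta(x[y])\|A_1-A_2\|^2]\ge0$. Use
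$$\|A_1\|^2=\|A_1-A_2\|^2+2\langle A_1,A_2\rangle-\|A_2\|^2$$
and the Cauchy–Schwarz inequality to obtain
$$\mathbb E_x\operatorname{Tr}(GHG)=\mathbb E_{x,y}\bigl[\Theta(x[y])\|A_1\|^2\bigr]\ge-3\theta B^{-1/2}\,\Xi\ge-\delta\,\Xi .\tag{7}$$

*Step 3: the negative eigenvalue is unlikely.* In terms of the eigenvalues $\lambda$ of $H(x)$, inequality (7) says
$$\mathbb E_x\sum_\lambda(\lambda+\delta)(1-\lambda/\theta)^{2\ell}\ge0 .$$
Positive terms have $\lambda>-\delta$, and each is at most $2\theta(1+\delta/\theta)^{2\ell}$. An eigenvalue $\lambda\le-2\delta$ contributes at most $-\delta(1+2\delta/\theta)^{2\ell}$. Since $\theta/\delta=4\Gamma$,
$$\Pr[\lambda_{\min}(H)\le-2\delta]\le8\Gamma B^d\Bigl(\frac{1+\delta/\theta}{1+2\delta/\theta}\Bigr)^{2\ell}\le8\Gamma B^d\exp\Bigl(-\frac{\ell}{4\Gamma}\Bigr).$$
By (2), this is at most $\exp(-B^{0.23})$. Adding the exceptional probability from Step 1 completes the proof. □

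### 6.4 The lower bound

**Theorem 1** *Let $\rho\ge2$ and $C\ge1$ be integers, and let $K=c_0C^3\rho^{10}$. For all integers $m\ge K$ and $b\ge K\log_2m$, there are a network with*
$$mb\le k\le K\mathrm e^\rho mb,\qquad2^b\le n\le2^{Kb},$$
*and a distribution of compatible costs with the following property. For every formulation of size at most $n^C$, the probability that some search tree with at most $2^{mb/K}$ leaves certifies ratio $\rho$ is at most $\exp(-2^{b/8})$.*

*Proof* Use the network of Section 5 with a uniformly random table. The bounds on $k$ and $n$ follow from (2) and (3). Put $R=n^C\le B^{d-1}$ and $\xi_y=\xi_{T_y}$.

Apply Lemma 6 to the sets $Y_j=\{y:g_j(\xi_y)\le0\}$, with $\Lambda=B^{m/K}$, $\eta=B^{-1/8}$ and $\gamma=8d$. The family $\mathcal Z$ does not depend on $x$. It satisfies
$$\ln|\mathcal Z|\le mb\cdot B^{1/8}\cdot db\le B^{1/6},\qquad|Z|\ge B^{N-10dm/K}\quad(Z\in\mathcal Z).$$

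For each $Z\in\mathcal Z$, take a maximal set $J$ of coordinates on which some value $\omega$ is shared by at least a fraction $B^{-3|J|/4}$ of $Z$. Let $\mu_Z$ be uniform on $\{y\in Z:y_J=\omega\}$. Maximality gives (5). Moreover, $B^{-3|J|/4}|Z|\le B^{N-|J|}$, so
$$|J|\le40dm/K\le m/(4\rho W).$$
Thus $\mu_Z$ is dense.

Let $\Sigma_y$ be block diagonal, with the block $\Sigma(\xi_y)$ and the scalar blocks
$$1,\qquad\max\{0,-g_j(\xi_y)\},\qquad\max\{0,g_j(\xi_y)-1\}\qquad\text{for all }j.$$
These matrices are positive semidefinite, do not depend on $x$, and have order at most $3R+1\le B^d$.

Suppose that a search tree with at most $\Lambda$ leaves certifies ratio $\rho$ for $p^x$. For some $Z\in\mathcal Z$, one leaf region $Q'$ contains $\xi_y$ for all $y\in Z$. By Lemma 5, $c_p/k'-v\ge0$ on $Q'$.

The set $Q'$ is described by one matrix inequality, consisting of $\Sigma$ and the branching inequalities of the leaf. Restrict it to the affine hull of $Q'$ and to the range of its matrix at a relative interior point. The kernel of that matrix is annihilated at every point of $Q'$, so the restricted inequality still describes $Q'$, and it is strictly feasible. By conic duality, $c_p/k'-v$ equals on $Q'$ a nonnegative constant plus the inner product of the constraint matrix with a positive semidefinite matrix.

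For $y\in Z$, the slacks of the branching inequalities of this leaf are fixed scalar blocks of $\Sigma_y$. Hence some $P\succeq0$ satisfies
$$c(T_y)/k'-v=\operatorname{Tr}(P\Sigma_y)\qquad\text{for all }y\in Z .$$
By Lemma 5, condition (6) holds for $\mu_Z$. By Lemma 8, the probability that this happens for some $Z\in\mathcal Z$ is at most $\exp(B^{1/6}-B^{1/5})\le\exp(-B^{1/8})$. □

*Remark 1* By the union bound, one cost vector defeats all members of any list of fewer than $\exp(2^{b/8})$ formulations of size at most $n^C$. The lower bound thus survives if the formulation is chosen from such a list after the costs are seen.

*Remark 2* The proof uses SMT only through Lemma 5 and the bounds $B\le n\le B^{r+1}$. With $k'=1$, these also hold for MEM with the hub as source. They hold as well for the Set Cover instance, where $n$ counts sets and elements, and a formulation may depend on the set system but not on the weights. Theorem 1 therefore applies to both problems.

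## 7 Relations Between Size, Search and Strength

**Corollary 1** *Fix integers $\rho\ge2$ and $C\ge1$. There are networks with arbitrarily large $k$ and $n=k^{O(1)}$ on which every formulation of size at most $n^C$, for some compatible costs, needs more than $2^{k\mathrm e^{-\rho}/K^2}$ leaves to certify ratio $\rho$.*

*Proof* Take $b=\lceil K\log_2m\rceil$ in Theorem 1, and let $m$ grow. Then $n\le m^{2K^2}\le k^{2K^2}$ and $mb/K\ge k\mathrm e^{-\rho}/K^2$. □

**Theorem 2** *For every sufficiently large fixed $C$, and all $1\le t\le k$,*
$$\ln\frac kt-O\Bigl(\ln\ln\frac{3k}t\Bigr)\le\rho_C(k,t)\le2\ln\frac kt+O\Bigl(\ln\ln\frac{3k}t\Bigr),$$
*where the implicit constants depend only on $C$. The upper bound is attained by a linear formulation without branching.*

*Proof* Write $\zeta=k/t$.

For the lower bound, apply Theorem 1 with exponent $2C$, $m=2CK^2$ and $b=t\lceil K\log_2m\rceil$. Then $2^t\le n$, and
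$$(2^tn)^C\le n^{2C}\le2^{mb/K}.$$
Ratio $\rho$ therefore cannot be guaranteed on this network within the budget. The network has at most $K\mathrm e^\rho mb\le t\,\mathrm e^\rho\rho^{c}$ destinations, where $c$ depends only on $C$. This number is at most $k$ for
$$\rho=\lfloor\ln\zeta-c\ln\ln(3\zeta)\rfloor,$$
provided that $\rho\ge2$. If $\rho<2$, the claimed bound is trivial.

For the upper bound, let $u=\max\{2,\lfloor t/\ln(3\zeta)\rfloor\}$. Either $u=2$, or
$$\binom ku\le(\mathrm ek/u)^u\le\mathrm e^{2t}.$$
In both cases $\mathcal H_u$ has size $(2^tn)^{O(1)}$. Since $k/u\le2\zeta\ln(3\zeta)$, Proposition 2 gives the claimed ratio. For a network with fewer than $u$ destinations, use Proposition 1. □

In particular, a constant ratio requires $t=\Omega(k)$, while $t=k$ already gives the exact optimum.

**Proposition 3** *For weighted Set Cover with at most $k$ elements and sufficiently large fixed $C$, the quantity corresponding to $\rho_C(k,t)$ equals $\ln(k/t)\pm O(\ln\ln(3k/t))$.*

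*Proof* The lower bound follows from Remark 2 as in Theorem 2.

For the upper bound, take the usual covering model with variables $\xi_F$, and choose $u$ as above, or equal to the number of elements if that is smaller. For each set $S$ of $u$ elements, form a digraph on the subsets of $S$. It has an arc labelled $F$ from $A$ to $A\cup(F\cap S)$ whenever these differ. Require a unit flow from $\emptyset$ to $S$ whose total on the arcs labelled $F$ is at most $\xi_F$. The model is valid and has size $(2^tn)^{O(1)}$.

Let $L$ be its LP value. By flow decomposition, any $u$ elements can be covered at cost at most $L$. By the covering constraints, some set $F$ always covers at least a fraction $w_F/L$ of the uncovered elements, and in particular $w_F\le L$. Choosing such sets until at most $u$ elements remain costs at most $(\ln(k/u)+1)L$. The ratio is thus at most $\ln(k/u)+2$. □

## 8 Conclusion and Future Work

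The conflict between small and strong models that Ivanova and Haugland observed is, in the worst case, a property of SMT itself. Among formulations that see the costs only through their local orders, an exact linear relaxation of size $2^{O(k)}n^{O(1)}$ exists. Exponential dependence on $k$ is necessary even for a constant ratio, and even with semidefinite constraints and an ideal branching rule. When the budget exponent $t$ is $o(k)$, the root bounds of the models $\mathcal H_u$ have a worst-case ratio within a factor $2+o(1)$ of the best possible.

Three questions are not settled here. The leading constant in Theorem 2 is only located between 1 and 2. Our hard costs are not Euclidean, so the behaviour of planar instances may be quite different. Finally, it would be valuable to extend Theorem 1 to general split disjunctions and cutting planes chosen after the costs are known.

## References

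arXiv:2612.22610 (2026) Tight approximation bounds for group Steiner tree and directed Steiner tree. Preprint

arXiv:2612.35578 (2026) Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint

Bazzi A, Fiorini S, Pokutta S, Svensson O (2015) No small linear program approximates vertex cover within a factor 2 − ε. In: Proceedings FOCS 2015

Caragiannis I, Flammini M, Moscardelli L (2013) An exponential improvement on the MST heuristic for minimum energy broadcasting in ad hoc wireless networks. IEEE/ACM Trans Netw 21

Cevallos A, Weltge S, Zenklusen R (2018) Lifting linear extension complexity bounds to the mixed-integer setting. In: Proceedings SODA 2018

Cygan M, Halldórsson MM, Kortsarz G (2020) Tight bounds on subexponential time approximation of set cover and related problems. In: Proceedings WAOA 2020

Cygan M, Kowalik Ł, Wykurz M (2009) Exponential-time approximation of weighted set cover. Inf Process Lett 109

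Dadush D, Tiwari S (2020) On the complexity of branching proofs. In: Proceedings CCC 2020

Dey SS, Dubey Y, Molinaro M (2023) Lower bounds on the size of general branch-and-bound trees. Math Program 198

Dreyfus SE, Wagner RA (1971) The Steiner problem in graphs. Networks 1

Feige U (1998) A threshold of ln n for approximating set cover. J ACM 45

Göös M, Jain R, Watson T (2018) Extension complexity of independent set polytopes. SIAM J Comput 47

Göös M, Lovett S, Meka R, Watson T, Zuckerman D (2016) Rectangles are nonnegative juntas. SIAM J Comput 45

Grigoriev D (2001) Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theor Comput Sci 259

Impagliazzo R, Williams R (2010) Communication complexity with synchronized clocks. In: Proceedings CCC 2010

Ivanova M (2016) Shared multicast trees in ad hoc wireless networks. In: Proceedings ISCO 2016, LNCS 9849

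Ivanova M, Haugland D (2019) Integer programming formulations for the shared multicast tree problem. J Comb Optim 38

Klein P, Ravi R (1995) A nearly best-possible approximation algorithm for node-weighted Steiner trees. J Algorithms 19

Kothari PK, Meka R, Raghavendra P (2017) Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In: Proceedings STOC 2017

Lee JR, Raghavendra P, Steurer D (2015) Lower bounds on the size of semidefinite programming relaxations. In: Proceedings STOC 2015

Martin RK, Rardin RL, Campbell BA (1990) Polyhedral characterization of discrete dynamic programming. Oper Res 38

McDiarmid C (1989) On the method of bounded differences. In: Surveys in Combinatorics 1989. Cambridge University Press

Papadimitriou I, Georgiadis L (2006) Minimum-energy broadcasting in multi-hop wireless networks using a single broadcast tree. Mobile Netw Appl 11

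Polzin T, Daneshmand SV (2001) A comparison of Steiner tree relaxations. Discrete Appl Math 112

Schade J, Sinha M, Weltge S (2024) Lower bounds on the complexity of mixed-integer programs for stable set and knapsack. In: Proceedings IPCO 2024

Schoenebeck G (2008) Linear level Lasserre lower bounds for certain k-CSPs. In: Proceedings FOCS 2008

Wieselthier JE, Nguyen GD, Ephremides A (2000) On the construction of energy-efficient broadcast and multicast trees in wireless networks. In: Proceedings IEEE INFOCOM 2000

Yannakakis M (1991) Expressing combinatorial optimization problems by linear programs. J Comput Syst Sci 43

Yuan D, Haugland D (2012) Dual decomposition for computational optimization of minimum-power shared broadcast tree in wireless networks. IEEE Trans Mobile Comput 11
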